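# A Short Proof of Rate Matching for the State-Triggered Discretization of the Heavy-Ball Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaquero and Cortés discretize the high-resolution heavy-ball equation by a forward-Euler method whose stepsizes are chosen by an event-triggered or a self-triggered rule. Their main theorem says that the stepsizes exceed an explicit positive constant and that the Lyapunov decay of the flow is preserved. We give a short, self-contained proof of this theorem for the same triggers and with the same constants. Both triggers come from applying the operator $\frac{d}{dt}+\alpha$ to one Taylor remainder or to its quadratic majorant. This makes two coefficients of the self-trigger proportional, and the stepsize bound reduces to a single comparison of quadratic forms. The argument also improves the bound and closes a gap in the original derivation of its constant.

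## 1 Introduction

This paper concerns the use of state-triggered control to turn optimization flows into algorithms. In the method of Vaquero and Cortés [9], each Euler step lasts until a computable function, the trigger, no longer certifies the decay of a Lyapunov function. Its analysis must show that the certificate is valid and that it does not expire arbitrarily fast. These two facts make up the main result of that work, [9, Theorem 3.3]. Here we derive both from one expansion of the Lyapunov function along the step.

**Summary of Results**

The original proof splits the decay condition into three terms and estimates them separately, evaluating the gradient of the Lyapunov function at both ends of the step. It then solves a state-dependent quadratic equation. The two quotients in the root formula are bounded through three further estimates and two applications of a lemma on ratios of quadratic forms.

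Our proof rests on the observation that two of the three terms are governed by one scalar function and its derivative. Validity of both triggers then follows from one identity (Proposition 3.1). In the notation of [9], the same observation gives $C_{\rm ST}=\frac{\alpha}{2}A_{\rm ST}$, after which one estimate bounds the stepsize (Theorem 3.2). The gradient computations, the state-dependent root formula and the ratio lemma are no longer needed. Nor do we invoke the convergence theorem for the continuous flow: our only external inputs are the textbook inequalities (1).

As by-products, the constant $\bar c_2$ of [9] can be lowered to $1/\alpha$, and the resulting bound is within a factor of 28 of the self-triggered stepsize at every state.

**Related Work**

**State-Triggered Control.** An introduction to event- and self-triggered design is given in [2]. The work [3] selects stepsizes of numerical integrators by means of Lyapunov functions, and [6] studies dwell times of triggers with a known convergence rate. Weighing a first-order decrease against a Taylor remainder is a standard device, familiar from the analysis of gradient descent [4]. The works closest to ours are [9] and its sequel [10], which adds displaced gradients, other triggers and higher-order holds. The sequel also describes its triggers coefficient by coefficient, and its stepsize bound [10, Theorem IV.6] has the same two-constant form as in [9]. We know of no other proof of the theorem.

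**Accelerated Methods in Optimization.** The heavy-ball method is due to Polyak [5]. Its high-resolution equation and the Lyapunov function used below come from [7], and [8] analyzes constant-stepsize Euler schemes for it. Limits on heavy-ball acceleration are established in [1]. We retain several elementary estimates from this literature. The bounds (9) and (10) appear in [9], the former building on [7], and the bound on the initial value of the Lyapunov function follows [7]. All are proved below. Our contribution is the representation (6) of the triggers and the shorter argument it permits.

## 2 Preliminaries

### 2.1 Notation and Assumptions

Throughout, $f:\mathbb R^n\to\mathbb R$ is differentiable and $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $x_*$ is its minimizer. In particular $0<\mu\le L$. We fix $s\ge0$ and $0<\alpha\le\sqrt\mu/4$, and rescale the objective by setting
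$$
\sigma=1+\sqrt{\mu s},\qquad K=\sigma L,\qquad F=\sigma\,(f-f(x_*)).
$$
Thus $F$ is $\sigma\mu$-strongly convex with $K$-Lipschitz gradient. Let $p_*=[x_*,0]^T$. To a state $p=[x,v]^T$ we associate
$$
y=x-x_*,\qquad u=\nabla F(x),\qquad w=2\sqrt\mu\,v+u .
$$
We use the inequalities
$$
\|u\|^2\le 2KF(x)\le K^2\|y\|^2,\qquad
\langle u,y\rangle\ge\frac{\|u\|^2}{K},\qquad
\langle u,y\rangle\ge F(x)+\frac{\sigma\mu}{2}\|y\|^2 .\tag{1}
$$
The last is the definition of strong convexity. The others are [4, Theorem 2.1.5] applied to the points $x$ and $x_*$.

### 2.2 State-Triggered Forward-Euler Discretization

The heavy-ball vector field and its Lyapunov function are
$$
X_{\rm hb}(p)=[v,-w]^T,\qquad
V(p)=F(x)+\tfrac14\|v\|^2+\tfrac14\|v+2\sqrt\mu\,y\|^2 .\tag{2}
$$
To write down the triggers of [9], abbreviate
$$
\begin{aligned}
q&=\tfrac12\big(\|w\|^2+\|u\|^2\big)=2\mu\|v\|^2+2\sqrt\mu\,\langle u,v\rangle+\|u\|^2,\\
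b&=\sqrt\mu\,\big(\|v\|^2+\|u\|^2/K\big),\\
d&=d_1\|v\|^2+d_2\|u\|^2,\qquad
d_1=\sqrt\mu-\frac{3\alpha}{4},\quad
d_2=\frac{\sqrt\mu-\alpha}{2K}+\frac{\mu(\sigma\sqrt\mu-4\alpha)}{2K^2}.
\end{aligned}
$$
Both $d_1$ and $d_2$ are positive. After the substitutions $\nabla f=\nabla F/\sigma$ and $L=K/\sigma$, the coefficients defined in [9, Section 3] read
$$
\begin{aligned}
A_{\rm ET}&=\langle\nabla F(x+tv)-u,v\rangle+qt,\\
BC_{\rm ET}&=\alpha\big(F(x+tv)-F(x)-t\langle u,v\rangle+\tfrac q2t^2-bt\big),\\
A_{\rm ST}&=K\|v\|^2+q,\qquad B_{\rm ST}=-\alpha b,\qquad
C_{\rm ST}=\alpha\big(\tfrac K2\|v\|^2+\tfrac q2\big),\\
D_{\rm ET}&=D_{\rm ST}=-d .
\end{aligned}
$$
(The last term of $BC_{\rm ET}$ is misprinted in [9], with $1+\sqrt\mu$ for $1+\sqrt{\mu s}$. We use the factor derived in its supplement, which is also the one in [10, Proposition IV.4].) The event-trigger and the self-trigger are
$$
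g_{\rm ET}(p,t)=A_{\rm ET}+BC_{\rm ET}+D_{\rm ET},\qquad
g_{\rm ST}(p,t)=C_{\rm ST}t^2+(A_{\rm ST}+B_{\rm ST})t+D_{\rm ST}.\tag{3}
$$
For $\#\in\{{\rm ET},{\rm ST}\}$ and $p\ne p_*$, the stepsize is
$$
\operatorname{step}_\#(p)=\min\{t>0: g_\#(p,t)=0\}.\tag{4}
$$

> **Algorithm 1** ([9]). Choose $p_0$, a trigger $\#$ and a tolerance $\epsilon>0$. For $k=0,1,\dots$, as long as $\|\nabla f(x_k)\|\ge\epsilon$, put
> $$t_k=\operatorname{step}_\#(p_k),\qquad p_{k+1}=p_k+t_kX_{\rm hb}(p_k).$$

Because of the stopping rule, no step is ever taken from $p_*$.

## 3 Analysis of the Triggered Heavy-Ball Discretization

Fix a state $p$, let $p(t)=p+tX_{\rm hb}(p)$, and define
$$
R(t)=F(x+tv)-F(x)-t\langle u,v\rangle+\tfrac q2t^2,\qquad a=K\|v\|^2+q.\tag{5}
$$
Then $A_{\rm ET}=\dot R$, $BC_{\rm ET}=\alpha(R-bt)$, $A_{\rm ST}=a$ and $C_{\rm ST}=\alpha a/2$. Hence
$$
\begin{aligned}
g_{\rm ET}(p,t)&=\dot R(t)+\alpha R(t)-\alpha bt-d,\\
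g_{\rm ST}(p,t)&=a\big(t+\tfrac\alpha2t^2\big)-\alpha bt-d .
\end{aligned}\tag{6}
$$
The second line is the first with $R(t)$ replaced by $at^2/2$. The next proof shows that $R$ is the first-order Taylor remainder of $V(p(t))$ and that $at^2/2$ majorizes it.

**Proposition 3.1.** *For all $t\ge0$,*
$$
\frac{d}{dt}V(p(t))+\alpha V(p(t))\le g_{\rm ET}(p,t)\le g_{\rm ST}(p,t).
$$
*If $p\neq p_*$, both minima in (4) exist, and $g_\#(p,\cdot)\le0$ on $[0,\operatorname{step}_\#(p)]$.*

*Proof.* Along $p(t)$, the vectors $x$, $v$ and $v+2\sqrt\mu\,y$ in (2) move with constant velocities $v$, $-w$ and $-u$. When the two squares are expanded, the terms in $\langle u,v\rangle$ are absorbed by $R$, and we obtain
$$
V(p(t))=V(p)-\beta t+R(t),\qquad \beta=\sqrt\mu\,\big(\|v\|^2+\langle u,y\rangle\big).\tag{7}
$$
Applying $\frac{d}{dt}+\alpha$ to (7) gives $\dot R+\alpha R-\alpha\beta t-(\beta-\alpha V(p))$. By (6), the first inequality therefore follows once $\beta\ge b$ and $\beta-\alpha V(p)\ge d$. The former is immediate from (1). For the latter, note that
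$$
V(p)\le F(x)+\tfrac34\|v\|^2+2\mu\|y\|^2,\tag{8}
$$
since $\|v+2\sqrt\mu\,y\|^2\le2\|v\|^2+8\mu\|y\|^2$. Together with (1), this gives
$$
\beta-\alpha V(p)\ \ge\ d_1\|v\|^2+(\sqrt\mu-\alpha)F(x)+\tfrac\mu2(\sigma\sqrt\mu-4\alpha)\|y\|^2\ \ge\ d,\tag{9}
$$
where the last step uses that the coefficients of $F(x)$ and $\|y\|^2$ are nonnegative.

Since $\nabla F$ is monotone and $K$-Lipschitz, $qt\le\dot R(t)\le at$. Integrating from $R(0)=0$ gives $qt^2/2\le R(t)\le at^2/2$. The upper bounds show that $g_{\rm ET}\le g_{\rm ST}$. If $p\ne p_*$, then $q,d>0$, and the lower bounds show that both triggers tend to $+\infty$ with $t$. They are continuous and equal $-d<0$ at $t=0$, so each has a first positive zero and is negative before it. $\square$

In our notation, the two constants of [9, Theorem 3.3] are
$$
\bar c_1=\frac2\alpha\min\Big\{\frac{d_1}{K+4\mu},\ \frac{2d_2}{3}\Big\},\qquad
\bar c_2=\frac1\alpha\max\Big\{\frac{K+\sigma(2\mu+\sqrt\mu)}{K+4\mu},\ \frac{2(\sqrt\mu+\sigma)}{3\sigma}\Big\}.
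$$
The following is that theorem, with the sharper bound $\tau$ added in (i).

**Theorem 3.2.** *Let $0<\alpha\le\sqrt\mu/4$ and $\#\in\{{\rm ET},{\rm ST}\}$. Then Algorithm 1 is well defined, and:*

*(i) for every $p\ne p_*$,*
$$
\operatorname{step}_\#(p)\ \ge\ \tau:=-\frac1\alpha+\sqrt{\frac1{\alpha^2}+\bar c_1}\ \ge\ -\bar c_2+\sqrt{\bar c_2^2+\bar c_1}\ >\ 0;
$$

*(ii) at every iteration $k$ and for all $t\in[0,t_k]$,*
$$
\frac{d}{dt}V(p_k+tX_{\rm hb}(p_k))\le-\alpha V(p_k+tX_{\rm hb}(p_k)).
$$

*Consequently, with $0<s\le1/L$ and $v_0=-2\sqrt s\,\nabla f(x_0)/\sigma$ as in [9, equation (8) and Theorem 3.1], every iteration satisfies*
$$
f(x_{k+1})-f(x_*)\le\frac{7\|x_0-x_*\|^2}{2s}\,e^{-\alpha\sum_{i=0}^kt_i}.
$$

*Proof.* Proposition 3.1 shows that the algorithm is well defined and proves (ii).

For (i), the inequality $\|w\|^2\le8\mu\|v\|^2+2\|u\|^2$ and the definition of $\bar c_1$ give
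$$
a\le(K+4\mu)\|v\|^2+\tfrac32\|u\|^2\le\frac{2d}{\alpha\bar c_1}.\tag{10}
$$
At $t=\operatorname{step}_\#(p)$, using (6), (10) and $b\ge0$,
$$
0=g_\#(p,t)\le g_{\rm ST}(p,t)\le\frac{\alpha a}{2}\Big(t^2+\frac{2t}{\alpha}-\bar c_1\Big).
$$
Since $a>0$, this means that $t\ge\tau$.

To compare $\tau$ with the bound of [9], observe that $\bar c_2\ge1/\alpha$. Indeed, if $2\sqrt\mu\ge\sigma$, the second entry of the maximum is at least $1$. Otherwise $\sigma(2\mu+\sqrt\mu)\ge2\mu+2\mu$, and the first entry is at least $1$. Thus $\tau^2+2\bar c_2\tau\ge\tau^2+2\tau/\alpha=\bar c_1>0$, which completes (i).

Finally, integrating (ii) over successive steps yields
$$
\sigma\big(f(x_{k+1})-f(x_*)\big)\le V(p_{k+1})\le V(p_0)\,e^{-\alpha\sum_{i=0}^kt_i}.
$$
Let $r=\|x_0-x_*\|$. From (1) and $L\le1/s$ we have $F(x_0)\le\sigma r^2/(2s)$ and $\|v_0\|^2\le4r^2/s$. Also $\mu s\le1$, so $3+2\mu s\le3\sigma$. Hence (8) gives
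$$
V(p_0)\le\frac{r^2}{s}\Big(\frac\sigma2+3+2\mu s\Big)\le\frac{7\sigma r^2}{2s}.\qquad\square
$$

The proof is now complete. The rest of this section comments on the constants and the hypotheses.

**Remark 3.3** (The constant $\bar c_2$). The supplement of [9] obtains $\bar c_2$ as an upper bound for $A_{\rm ST}/(2C_{\rm ST})$, but places an upper estimate of $C_{\rm ST}$ in the denominator, where a lower one is required. At $v=0$ the resulting inequality reads $1/\alpha\le2(\sqrt\mu+\sigma)/(3\alpha\sigma)$, which fails when $2\sqrt\mu<\sigma$. This does not affect the existence of some positive lower bound on the stepsize. The proof above shows that the stated constant is valid too: the quotient is identically $1/\alpha$, and $\bar c_2\ge1/\alpha$.

The representation (6) also shows that $\tau$ has the right order of magnitude.

**Corollary 3.4.** *For every $p\neq p_*$,*
$$
\frac{\sqrt\mu}{7K}\le\tau\le\operatorname{step}_{\rm ST}(p)\le\frac{4\sqrt\mu}{K}.
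$$

*Proof.* From $d_1\ge\frac{13}{16}\sqrt\mu$, $d_2\ge\frac{3\sqrt\mu}{8K}$ and $\mu\le K$ we get $\tau+\frac\alpha2\tau^2=\frac\alpha2\bar c_1\ge\frac{13\sqrt\mu}{80K}$. At $t=\frac{\sqrt\mu}{7K}$, the increasing function $t+\frac\alpha2t^2$ is at most $\frac{57}{56}t<\frac{13\sqrt\mu}{80K}$. This proves the first inequality, and the second is Theorem 3.2(i).

For the third, $\sigma\mu\le K$ gives $d\le b$, and $a\ge K\|v\|^2+\frac12\|u\|^2\ge Kb/(2\sqrt\mu)$. At $t=\operatorname{step}_{\rm ST}(p)$,
$$
\tfrac12at(1+\alpha t)\le a\big(t+\tfrac\alpha2t^2\big)=\alpha bt+d\le b(1+\alpha t),
$$
so $t\le2b/a\le4\sqrt\mu/K$. $\square$

**Remark 3.5** (Hypotheses of the final estimate). In [9], the conditions on $s$ and $v_0$ are stated with the flow and are not repeated in Theorem 3.3. Parts (i) and (ii) need neither, but the final estimate fails if either is simply dropped. If $v_0$ is arbitrary, then $\|x_1-x_0\|\ge\tau\|v_0\|$ is unbounded for fixed $x_0$. If $s\to\infty$ with the prescribed $v_0$, then $v_0$ stays bounded and the self-triggered step tends to zero by Corollary 3.4. Hence $x_1\to x_0$, while the right-hand side of the estimate tends to zero.

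## 4 Conclusions and Future Work

We have proved the main theorem of [9] from the expansion (7) and the comparison (10). One Taylor remainder accounts for both triggers, for the existence of their zeros and for the lower bound on the stepsize. Two directions remain.

*Size of the event-triggered step.* By Corollary 3.4, each self-triggered iteration adds at most $\mu/L$ to the exponent $\alpha\sum_it_i$. The guarantee of Theorem 3.2 for that trigger is therefore never of the accelerated order $\sqrt{\mu/L}$. The event-trigger responds to the actual curvature of $f$ along the step, and our upper bound does not apply to it.

*Other flows and holds.* We have not treated the Nesterov flow sketched in the supplement of [9], or the displaced gradients and higher-order holds of [10]. An expansion like (7) is available along any Euler step, so it is natural to ask whether it shortens those analyses as well.

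## References

[1] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[2] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada. An introduction to event-triggered and self-triggered control. In *IEEE Conference on Decision and Control*, pages 3270–3285, 2012.

[3] I. Karafyllis and L. Grüne. Feedback stabilization methods for the numerical solution of systems of ordinary differential equations. arXiv:0811.0061, 2008.

[4] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[5] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[6] A. V. Proskurnikov and M. Mazo Jr. Lyapunov event-triggered stabilization with a known convergence rate. arXiv:1803.08980, 2018.

[7] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. arXiv:1810.08907, 2018.

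[8] B. Shi, S. S. Du, W. J. Su, and M. I. Jordan. Acceleration via symplectic discretization of high-resolution differential equations. arXiv:1902.03694, 2019.

[9] M. Vaquero and J. Cortés. Convergence-rate-matching discretization of accelerated optimization flows through opportunistic state-triggered control. In *Advances in Neural Information Processing Systems 32*, pages 9770–9779, 2019. With supplementary material.

[10] M. Vaquero, P. Mestres, and J. Cortés. Resource-aware discretization of accelerated optimization flows. arXiv:2009.09135, 2020.
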